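# The Price of Selective Labels in Learning to Diagnose and Intervene

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels that reveal the hidden state make partially observable control learnable from polynomially many episodes, provided the labels are representative. We study what happens when the chance of being labeled depends on the hidden trajectory. The learner may deploy any policy and always sees its true loss, so every policy value is identifiable. Nevertheless, withholding each episode's labels with probability at most 1% can force $\exp(\Omega(H^{1/3}))$ episodes at horizon $H$, in models with polynomial size and coverage. At quasi-polynomial size it can force $\exp(\Omega(H))$ episodes, even given a simulator that is accurate to 1% on every trajectory. If reveal probabilities vary by a factor $e^\kappa$, the best worst-case error attainable with polynomially many episodes is $\min\{1,\kappa\sqrt H\}$, up to logarithmic factors. In contrast, even strong selection can be removed at polynomial cost when the *inverse* reveal probability is linear in known features. The same assumption on its *logarithm* does not suffice.

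## 1 Introduction

A harness for a tool-using agent must act without knowing whether earlier tool calls have damaged the environment. Learning such a harness is a partially observable problem, and in general it takes exponentially many episodes (Krishnamurthy et al., 2016). Labels on the hidden state remove this barrier. Lee et al. (2023) prove this when every state is revealed in hindsight. Anonymous (2027), the starting point of this work, obtains an $N^{-1/2}$ rate from logs in which only selected states are revealed.

That guarantee assumes that the revealed transitions are conditionally representative. In practice an episode is often inspected because its hidden damage drew attention, so the labels are truthful but selectively sampled.

One might expect this to be a mild problem. Slightly biased labels should locate the model approximately, and the learner can check any policy by running it and observing the unbiased loss. We therefore ask: *when labels are selected on the hidden trajectory, can unbiased outcomes correct the bias with polynomially many episodes?*

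The answer depends on the form of the selection. Our contributions are:

- **Weak selection can destroy learnability.** With at least 99% of episodes fully labeled, the number of episodes needed can be exponential in the horizon, as it is with no labels (Theorem 2).
- **A nearly exact price.** With polynomially many episodes, selection bias $\kappa$ costs $\min\{1,\kappa\sqrt H\}$ in the worst case, up to logarithmic factors. A learner that ignores the bias already attains this (Theorem 3 and Corollary 1).
- **Strong selection can be harmless.** If inverse reveal probabilities are linear in $M$ known features, then $\mathrm{poly}/\varepsilon^2$ episodes give an $\varepsilon$-optimal policy. No coverage, observability condition or consecutive labels are needed (Theorem 1).

## 2 Related Work

**Learning with state labels.** Lee et al. (2023) and Cai et al. (2024) assume that all hidden states are available during training. Anonymous (2027) allows partial but representative labels. Results for revealing POMDPs (Liu et al., 2022; Chen et al., 2023) and missingness-MDPs (Wendland et al., 2026) concern signals emitted by the current state. Wei et al. (2026) study rewards missing not at random. Our reveal rule may depend on the entire hidden trajectory.

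**Selection bias.** Bounded selection probabilities are a standard relaxation of ignorability (Rubin, 1976; Aronow & Lee, 2013). Related sensitivity models are used for confounded policy evaluation (Kallus & Zhou, 2020; Namkoong et al., 2020). The obstacle there is identification, whereas ours is sample complexity. Fitting weights to unbiased totals is known as calibration, and linear and log-linear weights are two standard choices (Deville & Särndal, 1992; Kott & Chang, 2010). We separate these two choices exponentially in the horizon.

**Proof techniques.** Theorem 1 combines calibration with optimistic elimination as in Sun et al. (2019) and Du et al. (2021). Theorem 3(a) adapts R-max (Brafman & Tennenholtz, 2002). Du et al. (2020) show that small misspecification can be exponentially costly, using errors chosen freely on an exponentially large state space. Our errors must be generated by a much smaller model. The construction borrows randomized telescoping sums from Rhee & Glynn (2015), and its nested subsamples are related to the Bernoulli factories of Nacu & Peres (2005).

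## 3 Problem Formulation

### 3.1 Control with Hidden States

An episode has $H$ steps, with at most $S$ hidden states per step, $A$ actions and $O$ observations. It starts in a known state $s_1$. At step $h$, a policy chooses $a_h$ from the history $\tau_h=(a_1,o_1,\dots,a_{h-1},o_{h-1})$, and
$$(o_h,s_{h+1})\sim T^\star_h(\cdot\mid s_h,a_h).$$
We call $(h,s,a)$ a *row* and $(h,s,a,o,s')$ a *transition*. There are at most $d=HS^2AO$ transitions. The full trajectory, including hidden states, is $\xi$.

The loss is a known function $L(\tau_{H+1})\in[0,1]$. Let $J_T(\pi)$ be the expected loss under kernel $T$. Write $J=J_{T^\star}$ and $\mathrm{SubOpt}(\pi)=J(\pi)-\min_{\pi'}J(\pi')$. The diagnose-then-intervene model is a special case: diagnostics and interventions occupy alternate steps, and $L$ is the normalized total cost.

### 3.2 Selective Reveals

After each episode, an unknown *reveal rule* draws a set of steps $R$ from a distribution that depends on $\xi$. The learner receives the record
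$$\omega=(\tau_{H+1},\,R,\,(s_h)_{h\in R}).$$
It has no other source of labels. A *whole-episode rule* reveals every state with probability $w(\xi)$ and otherwise reveals none.

The learner runs $N$ episodes with adaptively chosen policies and returns a policy $\hat\pi$. Our lower bounds therefore also hold for logs collected by any fixed policy.

To show that poor coverage is not their cause, we report
$$C=\max_e\frac{\Pr^{\pi^\star}(e\text{ occurs})}{\Pr^{\rm unif}(e\text{ occurs and both its states are revealed})}.$$
Here $\pi^\star$ is an optimal policy, $e$ ranges over the transitions it can use, and the logging policy is uniform. This is a transition-level upper bound on the latent coverage coefficient of Anonymous (2027).

## 4 Algorithm: Calibrated Optimistic Elimination

### 4.1 A Moment Condition for Weights and Dynamics

Let $\psi_h(\omega)\in\mathbb R^M$ be known features with $\|\psi_h\|_1\le1$ that vanish unless $h\in R$. The algorithm searches jointly for a kernel $T$ and label weights $\langle u,\psi_h\rangle$, where $u\in[-U,U]^M$.

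Given a candidate kernel $T^t$ and a deterministic policy $\pi_t$, set $V_{H+1}(\tau_{H+1},s)=L(\tau_{H+1})$ and
$$V_h(\tau_h,s)=\sum_{o,s'}T^t_h(o,s'\mid s,a)\,V_{h+1}(\tau_hao,s'),\qquad a=\pi_t(\tau_h).$$
The predicted loss is $J_t=V_1(\varnothing,s_1)$. From an episode of $\pi_t$, compute $c=L-J_t$ and the vector $X\in\mathbb R^{Md}$ given by
$$X(i,h,s,a,o,s')=\psi_{h,i}(\omega)\,\mathbf 1\{s_h=s,\,a_h=a\}\,\big[V_{h+1}(\tau_hao,s')-V_h(\tau_h,s)\big].\tag{1}$$
Only revealed states enter (1). For correct weights and dynamics, $c$ and $\langle X,u\otimes T\rangle$ have the same mean.

### 4.2 Optimistic Elimination

Let $K$ be the least positive integer with $2^K>(1+64K^2dU^2/\varepsilon^2)^{Md}$. Set
$$\eta=\frac{\varepsilon}{8\sqrt K},\qquad n=\left\lceil \frac{8U^2H^2}{\eta^2}\log\frac{4K}{\delta}\right\rceil .$$

**Algorithm 1.** For $t=1,\dots,K$:

1. Choose $(u_t,T^t,\pi_t)$ to minimize $J_T(\pi)$ over weights, kernels and deterministic policies, subject to $|\hat c_j-\langle\hat X_j,u\otimes T\rangle|\le\eta$ for all $j<t$.
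2. Run $\pi_t$ for $n$ episodes. Let $\hat c_t$ and $\hat X_t$ be the averages of $c$ and $X$.
3. If $\hat c_t\le\varepsilon/2$, return $\pi_t$.

## 5 Theoretical Analysis

We compare two conditions on the reveal rule. The first restricts its form.

**Assumption 1 (Linear inverse propensities).** Some unknown $u^\star\in[-U,U]^M$ satisfies $\mathbb E[\langle u^\star,\psi_h(\omega)\rangle\mid\xi]=1$ for every $h\le H$ and every $\xi$.

A whole-episode rule satisfies this if $1/w(\xi)$ is linear in known features. For example, $w\ge p$ may be any unknown function of a known $M$-valued summary of $\xi$, such as the worst damage reached. In that case $U=1/p$. The assumption also allows rules that reveal at most one state per episode.

**Theorem 1 (Removable selection).** *Let $\varepsilon,\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after*
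$$\widetilde O\big(M^2d^2U^2H^2/\varepsilon^2\big)$$
*episodes.*

Interaction is necessary here. Fixed logs can require $\Omega(2^H)$ episodes even when $S$, $M$, $U$ and $C$ are constants (Proposition 1).

The second condition restricts only the strength of the selection.

**Assumption 2 (Bias at most $\kappa$).** For every $h$ and $\xi$, we have $p\le\Pr(h,h+1\in R\mid\xi)\le pe^\kappa$.

All the lower bounds below use $O=2$ and whole-episode rules with $e^{-\kappa}\le w\le1$. For $\kappa=0.01$, every trajectory is fully labeled with probability at least $0.99$.

**Theorem 2 (Weak selection can be exponentially costly).** *Let $\kappa\in(0,1]$.*

*(a) Let $k\ge1$ be an integer and $H\ge64k^3\log(8k)/\kappa^2$. There is a family with $S\le4H+2$, $A=H^2$ and $C=O(H^3)$ such that every learner with $N+1\le H^k/2$ has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge1/8$ on some member.*

*(b) Let $H\ge2$. There is a family with $A=2$ and $S,C\le\exp(O(\log^3H\,\log(H/\kappa)))$ such that every learner with $N+1\le e^{H/16}/2$ has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\kappa/32$ on some member. Moreover:*

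- *one known model gives every trajectory, under every policy and every member, its correct probability up to a factor $e^{\kappa/2}$;*
- *$\log w(\xi)$ is linear in the indicators of the transitions of $\xi$.*

For constant $\kappa$, part (a) gives $\exp(\Omega(H^{1/3}))$. Part (b) is tight up to the constant in the exponent, because its family can be solved by trying all $2^H$ action sequences. It also shows that Theorem 1 becomes false if log-linear weights replace linear ones.

**Theorem 3 (The price of bounded bias).**

*(a) Under Assumption 2, for every $\varepsilon\in(0,1)$ there is a learner that uses $\widetilde O(H^3S^2AO/(p\varepsilon^3))$ episodes and achieves*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\tfrac12\kappa\sqrt H+\varepsilon .$$

*(b) Let $\kappa\in(0,1]$ and let $n\in[2,H]$ be a power of two. There is a family with $A=H^2$ and $S\le H^{O(\log^2n\,\log(n/\kappa))}$ such that every learner with $N+1\le H^{n/2}/2$ has, on some member,*
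$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\tfrac1{84}\min\big\{1,\ \kappa\sqrt H/n^{3/2}\big\}.$$

**Corollary 1.** *Fix $b>0$. For large $H$ and $H^{-b}\le\kappa\le1$, the best worst-case error under Assumption 2 among learners using $\mathrm{poly}(S,A,O,H,1/p)$ episodes is $\min\{1,\kappa\sqrt H\}$, up to a factor $O(\log^3H)$.*

*Proof.* For the upper bound, take $\varepsilon=\kappa/2$ in (a). For the lower bound, take $n\asymp\log^2H$ in (b). Then $S=H^{o(n)}$, so $H^{n/2}$ eventually exceeds every fixed polynomial in the parameters. ∎

## 6 Conclusion

Polynomial learnability from state labels does not survive mild selection on the hidden trajectory. The bias is amplified by $\sqrt H$, and in the worst case polynomially many unbiased outcomes reduce the resulting error by at most a polylogarithmic factor. Knowing a small summary through which selection acts restores learnability, even when the selection is strong.

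These results concern sample complexity, and we make no claim of computational efficiency. Theorem 2(b) and Corollary 1 use quasi-polynomially many states. For models of size polynomial in $H$, the gap between $\exp(H^{1/3})$ and $\exp(\widetilde O(H))$ remains open.

## A Proof Preliminaries

### A.1 Standard inequalities

We use two results of Hoeffding (1963).

- If $Z$ lies in an interval of length $r$, then $\log\mathbb Ee^{Z}\le\mathbb EZ+r^2/8$.
- The average of $n$ samples from $[0,1]$, drawn independently or without replacement, exceeds its mean by at least $x$ with probability at most $e^{-2nx^2}$.

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.2 Hiding a key by selection

The hard families are indexed by a *key* $\theta\in[A]^H$. Action $a_h$ is *right* if $a_h=\theta_h$. All observations are constant except the last, which is the loss in $\{0,1\}$. A policy is therefore a distribution over action sequences $a$.

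Let $P_\theta(\cdot\mid a)$ be the trajectory law under key $\theta$. Let $P_0(\cdot\mid a)$ be the law in the *reference model*, which treats every action as wrong. These laws have the same support in all our constructions. Define
$$w_\theta(\xi)=e^{-\kappa/2}\,\frac{P_0(\xi\mid a)}{P_\theta(\xi\mid a)},\quad\text{clipped to }[e^{-\kappa},1].\tag{2}$$

**Lemma 1.** *Suppose each key has a set $\mathcal N(\theta)$ of action sequences with the following properties.*

1. *For $a\notin\mathcal N(\theta)$, we have $|\log (P_\theta(\xi\mid a)/P_0(\xi\mid a))|\le\kappa/2$ on every trajectory, and the expected loss is $1/2$ in both models.*
2. *For every $a$, a uniformly random key has $a\in\mathcal N(\theta)$ with probability at most $\rho$.*
3. *Playing $\theta$ has expected loss at most $1/2-\Delta$ in model $\theta$.*

*If $N+1\le1/(2\rho)$, then under rule (2) every learner has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\Delta/2$ for some key.*

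*Proof.* Let $a\notin\mathcal N(\theta)$, so that no clipping occurs in (2). The episode is revealed with trajectory $\xi$ with probability $e^{-\kappa/2}P_0(\xi\mid a)$. Subtracting from the law of the loss, the episode is unrevealed with loss $y$ with probability $(1-e^{-\kappa/2})/2$, for each $y\in\{0,1\}$. The record thus has the same law as in the reference model with constant reveal probability $e^{-\kappa/2}$.

Run the learner in that reference environment. Let $a^1,\dots,a^N$ be its action sequences, and draw $a^{N+1}$ from its output policy. Draw $\theta$ uniformly and independently. With probability at least $1-(N+1)\rho\ge1/2$, none of these sequences lies in $\mathcal N(\theta)$. The run in model $\theta$ can be coupled to agree with the reference run on this event. There, $a^{N+1}$ has suboptimality at least $\Delta$. Averaging over $\theta$ proves the claim. ∎

## B Removing Selection by Calibration

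### B.1 Proof of Theorem 1

Write $D=Md$, $\vartheta^\star=u^\star\otimes T^\star$ and $\vartheta_t=u_t\otimes T^t$. Assumption 1 implies $U\ge1$. By (1),
$$\langle X,u\otimes T\rangle=\sum_{h=1}^H\langle u,\psi_h(\omega)\rangle\Big[\sum_{o,s'}T_h(o,s'\mid s_h,a_h)V_{h+1}(\tau_ha_ho,s')-V_h(\tau_h,s_h)\Big].$$
For $T=T^t$ every bracket is zero, so
$$\langle\hat X_t,\vartheta_t\rangle=0.\tag{3}$$

For $(u^\star,T^\star)$, each bracket is a function of $\xi$, and each weight has conditional mean one given $\xi$. Hence
$$\mathbb E\langle X,\vartheta^\star\rangle=\sum_h\mathbb E\big[V_{h+1}(\tau_{h+1},s_{h+1})-V_h(\tau_h,s_h)\big]=J(\pi_t)-J_t=\mathbb Ec .$$
Also $|c-\langle X,\vartheta^\star\rangle|\le2UH$. Apply Hoeffding's inequality conditionally on earlier rounds, and take a union bound. With probability at least $1-\delta$, every executed round satisfies
$$|\hat c_t-\langle\hat X_t,\vartheta^\star\rangle|\le\eta,\qquad|\hat c_t-(J(\pi_t)-J_t)|\le\eta.\tag{4}$$

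On this event the true pair is always feasible, so $J_t\le\min_\pi J(\pi)$. A returned policy therefore has suboptimality at most $\varepsilon/2+\eta\le\varepsilon$.

Suppose no policy is returned in $K$ rounds, and put $\Delta_t=\vartheta^\star-\vartheta_t$. By (3), (4) and feasibility,
$$\langle\hat X_t,\Delta_t\rangle\ge\varepsilon/2-\eta\ge\varepsilon/4,\qquad|\langle\hat X_j,\Delta_t\rangle|\le2\eta\quad(j<t).$$
Let $\Sigma_t=\frac{\eta^2}{U^2D}I+\sum_{j<t}\hat X_j\hat X_j^\top$. Since $\|\Delta_t\|_2^2\le4U^2D$,
$$\Delta_t^\top\Sigma_t\Delta_t\le4t\eta^2\le\varepsilon^2/16 .$$
Cauchy–Schwarz gives $\hat X_t^\top\Sigma_t^{-1}\hat X_t\ge1$, and so $\det\Sigma_{t+1}\ge2\det\Sigma_t$.

On the other hand, $\|\hat X_t\|_2^2\le d$. The AM–GM inequality for the eigenvalues of $\Sigma_{K+1}$ then yields
$$2^K\le\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le\Big(1+\frac{KdU^2}{\eta^2}\Big)^D=\Big(1+\frac{64K^2dU^2}{\varepsilon^2}\Big)^D .$$
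This contradicts the choice of $K$. Finally, $K=\widetilde O(D)$, and the algorithm uses at most $Kn=\widetilde O(D^2U^2H^2/\varepsilon^2)$ episodes. ∎

### B.2 Necessity of interaction

**Proposition 1.** *There are two models with $S=A=O=2$ and $C\le12$, satisfying Assumption 1 with $M=4$ and $U=3$, such that any learner given $N$ episodes of the uniform policy has expected suboptimality at least $(1-N2^{-H})/4$ in one of them.*

*Proof.* Index the models by $\sigma=\pm1$. After action $a_1\in\{\pm1\}$, the state $s_2\in\{\pm1\}$ equals $\sigma a_1$ with probability $3/4$. At each later step, one action keeps the state and the other resamples it uniformly. Only the final loss $\mathbf 1\{s_{H+1}=-1\}$ is observed.

Let $w=1/3$ if $s_2=\sigma a_1$, and $w=1$ otherwise. This depends only on $(a_1,s_2)$. The uniform policy visits each row with probability at least $1/4$, so $C\le12$.

Given $a_1$, each value of $s_2$ occurs and is revealed with probability $1/4$ in both models. An episode is unrevealed with probability $1/2$, and its loss then depends on $\sigma$ only if all $H-1$ later actions keep the state. The two logs are therefore within $N2^{-H}$ in total variation.

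The optimal loss is $1/4$, and the losses of any policy in the two models sum to one. Its two suboptimalities are thus nonnegative and sum to $1/2$. The learner's two expected suboptimalities then sum to at least $(1-N2^{-H})/2$.∎

## C Learning under Bounded Bias

*Proof of Theorem 3(a).* Set
$$\eta=\frac{\varepsilon}{6H},\qquad n_0=\Big\lceil\frac{SO\log2+\log(3HSA/\varepsilon)}{2\eta^2}\Big\rceil,\qquad N=\Big\lceil\frac{3HSAn_0}{p\varepsilon}\Big\rceil .$$
A visit to a row is *labeled* if both its source and destination are revealed. A row is *known* after $n_0$ labeled visits, and $\hat T$ on that row is their empirical outcome distribution.

For the current set of known rows, let
$$J^\circ_T(\pi)=\mathbb E_T^\pi\big[L\cdot\mathbf 1\{\text{only known rows are used}\}\big].$$
In episode $t$, play a minimizer $\pi_t$ of $J^\circ_{\hat T}$. Return $\pi_t$ for a uniformly random $t\le N$.

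**Sampling error.** Fix a row. Condition on earlier episodes and on a labeled visit in episode $t$. The outcome law $q_t$ is the true row reweighted by a conditional reveal probability in $[p,pe^\kappa]$. Its density $f_t$ with respect to the true row therefore satisfies $f_t(x)\le e^\kappa f_t(x')$ for all possible outcomes $x,x'$. Let $\bar T$ be the average of $q_t$ over the first $n_0$ labeled visits. Its density $f$ has the same property.

For a set $E$ of outcomes, let $Z$ be the sum of $\mathbf 1\{\text{outcome}\in E\}-q_t(E)$ over the labeled visits so far, up to $n_0$ of them. Let $\nu$ be their number. By Hoeffding's lemma, $\exp(4\eta Z-2\eta^2\nu)$ is a supermartingale. Hence
$$\Pr(\nu=n_0,\ Z\ge\eta n_0)\le e^{-2\eta^2n_0}.$$
Take a union bound over sets and rows. With probability at least $1-\varepsilon/3$, every row that becomes known has $\mathrm{TV}(\hat T,\bar T)\le\eta$.

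**Selection error.** The function $\log f$ has range at most $\kappa$, and $\mathbb E_{T^\star}f=1$. On each known row, Hoeffding's lemma gives
$$\mathrm{KL}(T^\star\|\bar T)=-\mathbb E_{T^\star}\log f\le\kappa^2/8 .$$
Set $\hat T=\bar T=T^\star$ on the other rows, which does not affect $J^\circ$. By the chain rule and Pinsker's inequality, the trajectory laws under $T^\star$ and $\bar T$ are within $\kappa\sqrt H/4$ for every policy. A stepwise coupling puts those under $\bar T$ and $\hat T$ within $H\eta$. Thus
$$|J^\circ_{\hat T}(\pi)-J^\circ_{T^\star}(\pi)|\le\kappa\sqrt H/4+H\eta\quad\text{for all }\pi .$$

**Exploration.** Let $r_t$ be the true probability that $\pi_t$ uses an unknown row. We have $J^\circ_{T^\star}\le J$ and $J(\pi_t)\le J^\circ_{T^\star}(\pi_t)+r_t$. On the event above,
$$\mathrm{SubOpt}(\pi_t)\le\kappa\sqrt H/2+\varepsilon/3+r_t .$$
Episode $t$ produces a labeled visit to an unknown row with conditional probability at least $pr_t$. There are at most $HSAn_0$ such visits in total, so $\mathbb E\sum_tr_t\le HSAn_0/p\le N\varepsilon/3$. Averaging over $t$ and adding the failure probability completes the proof. ∎

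## D A Lower Bound at Polynomial Size

*Proof of Theorem 2(a).* Put
$$\gamma=\frac{\kappa}{4k},\qquad r=\lfloor H/k\rfloor,\qquad b=\Big\lceil\frac{\log(8k)}{2\gamma}\Big\rceil .$$
Use $k$ blocks of $r$ steps, followed by idle steps.

In each block, a hidden walk starts at zero and is absorbed at $\pm b$. Its increments are signs with mean $\gamma$ after a right action and mean zero otherwise. The block outputs the sign of its final position, breaking ties fairly. The loss is one exactly when the product of the $k$ outputs is $-1$. The state stores the position and the running product, so $S\le4H+2$.

Let $\mathcal N(\theta)$ consist of the sequences with at least $k$ right actions. We verify Lemma 1.

1. Each right action changes the log-likelihood ratio by at most $-\log(1-\gamma)\le2\gamma$. Outside $\mathcal N(\theta)$ the total is at most $\kappa/2$. Some block also has no right action, and its independent fair output makes the loss fair.
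2. A union bound allows $\rho=H^{-k}$, since $\binom HkA^{-k}\le H^{-k}$.
3. When $\theta$ is played, a block can output $-1$ only if the unabsorbed walk hits $-b$ or ends at a nonpositive position. The gambler's-ruin formula and Hoeffding's inequality bound this probability by
$$\Big(\frac{1-\gamma}{1+\gamma}\Big)^b+e^{-\gamma^2r/2}\le e^{-2\gamma b}+e^{-\gamma^2r/2}\le\frac1{4k},$$
using $r\ge H/(2k)$. The expected loss is at most $1/4$, so we may take $\Delta=1/4$.

It remains to bound the coverage. A monotone coupling shows that each block's mean output is nonnegative and is maximized by right actions. Playing $\theta$ is therefore optimal.

Let $\mu(s)$ be the reference probability of state $s$ at a given step. It does not depend on the actions. When $\theta$ is played, a path within a block that ends at $x$ has likelihood ratio at most $e^{\gamma x}\le e^{\gamma b}$. The running product is independent of that path and contributes a factor at most two. So the optimal policy visits $s$ with probability at most $2e^{\gamma b}\mu(s)$.

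Under the uniform policy, all earlier actions are wrong with probability at least $1-H/A\ge1/2$. That policy therefore visits $s$ with probability at least $\mu(s)/2$. It follows that $C\le4Ae^{\kappa+\gamma b}=O(H^3)$. ∎

## E Lower Bounds near a Known Model

In Appendix D, the optimal policy has a large likelihood ratio relative to the reference. We now build a combination lock whose likelihood ratio is close to one on every trajectory.

The lock tests a small random sample of the actions. This test alone would leak information about partly correct sequences. Tests on successively larger samples cancel the leak exactly. The corrections become so small that products of almost-fair coins can implement them.

### E.1 A lock with bounded likelihood ratio

Let $n\ge2$ be a power of two and let $\lambda\in(0,1]$. Let $m$ be the least power of two that is at least $16(\log_2n)^2\log(8n/\lambda)$, or $n$ if that is smaller. Write $z_h=\mathbf 1\{a_h=\theta_h\}$ and $z(I)=\sum_{h\in I}z_h$.

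**Lemma 2.** *There is a keyed $n$-step process with at most $(nA+1)^{m+3}$ states per step and an output $Y\in\{\pm1\}$, with the following properties.*

1. *For every key, action sequence and possible path, $|\log(P_\theta/P_0)|\le\lambda$. If $z=0$, the two laws are equal.*
2. *If $z([n])<3n/4$, then $\mathbb EY=0$.*
3. *Always $\mathbb EY\le\lambda/4$, with equality when all actions are right.*

*Proof.* **The target function.** Let $K=\log_2(n/m)$. Draw a uniformly random chain
$$I_0\subset I_1\subset\dots\subset I_K=[n],\qquad|I_k|=2^km .$$
Set $\alpha_0=1$ and $\alpha_k=1-k/(4K)$ for $1\le k\le K$. Say that $I_k$ *passes* if $z(I_k)\ge\alpha_k|I_k|$. Let $F_k(z)$ be the probability that $I_0,\dots,I_k$ all pass.

Then $F_K(z)=0$ if $z([n])<3n/4$, and $F_K(z)=1$ if all actions are right. We will arrange that $\mathbb EY=\lambda F_K(z)/4$.

**Small corrections.** Fix $k\ge1$ and write $G=2^k$. Given $I_k$, consider the probability that $I_k$ fails while all earlier sets pass. By symmetry it depends only on $c=z(I_k)$; call it $f_k(c)$. Then
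$$F_{k-1}(z)-F_k(z)=\mathbb E f_k(z(I_k)).\tag{5}$$
On this event, the mean of $z$ on the random half $I_{k-1}$ exceeds its mean on $I_k$ by at least $1/(4K)$. Hoeffding's inequality without replacement gives
$$0\le f_k(c)\le\exp\Big(-\frac{Gm}{16K^2}\Big)\le\Big(\frac{\lambda}{8n}\Big)^G .$$
The last step uses the definition of $m$, together with $m<n$ and $K\le\log_2n$. Define
$$g_k(c)=-\frac{\lambda G}{2}\Big(\frac{2G(m+1)}{\lambda}\Big)^Gf_k(c).$$
Since $G(m+1)\le2n$, we have $|g_k(c)|\le(G/2)2^{-G}\le1$. The function $g_k$ does not depend on the key.

**The process.** Choose a level $k\in\{0,\dots,K\}$ with probability $2^{-k-1}$. With the remaining probability, idle and output a fair sign. At level $k$, with $G=2^k$, proceed as follows.

1. Select a uniform subset $I\subset[n]$ of size $Gm$. Split it in time order into $G$ groups of size $m$. Let $c_j$ be the number of right actions in group $j$.
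2. When group $j$ is complete, draw a guess $v_j$ uniformly from $\{0,\dots,m\}$. At level zero, take $v_1=m$ instead. Then draw a sign $\zeta_j$ with conditional mean
$$\frac{\lambda}{2G}\,\mathbf 1\{v_j=c_j\}.$$
3. At level zero, output $Y=\zeta_1$. Otherwise, output a sign with conditional mean $g_k(\sum_jv_j)\prod_j\zeta_j$.

**The mean output.** Level zero contributes $\lambda F_0(z)/4$ to $\mathbb EY$. At level $k\ge1$, only the guess vector $v=c$ contributes, so
$$\mathbb E[Y\mid k,I]=\Big(\frac{\lambda}{2G(m+1)}\Big)^Gg_k(z(I))=-\frac{\lambda G}{2}f_k(z(I)).$$
This level has probability $1/(2G)$. By (5), it contributes $\lambda(F_k-F_{k-1})/4$. Summing over levels gives $\mathbb EY=\lambda F_K(z)/4$, which proves properties 2 and 3.

**The likelihood ratio.** Only the $G$ signs $\zeta_j$ use the key. In both the keyed and the reference model, each has conditional mean $0$ or $\lambda/(2G)$. Each therefore changes the log-likelihood ratio by at most
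$$-\log\Big(1-\frac{\lambda}{2G}\Big)\le\frac\lambda G .$$
The ratio for the complete list of random choices thus lies in $[e^{-\lambda},e^\lambda]$. The state path is a function of that list and the actions, so it obeys the same bound. The laws agree at $z=0$ by the definition of the reference model.

**The state space.** Select $I$ sequentially: include the current position with probability equal to the number still needed divided by the number remaining. The process is then Markov with a state consisting of:

- the level and the number of positions selected;
- the sum of the guesses and the product of the signs so far;
- the fewer than $m$ position–action pairs in the unfinished group.

The key enters only through the transition kernel, which computes $c_j$ from these pairs and the current action. The number of states is at most $2(K+2)(n+1)^2(nA+1)^m\le(nA+1)^{m+3}$. ∎

### E.2 Proof of Theorem 2(b)

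Let $n$ be the largest power of two at most $H$. Apply Lemma 2 with $A=2$ and $\lambda=\kappa/2$. Idle for the remaining steps, and take the loss to be $(1-Y)/2$. Playing the key is optimal and has expected loss $1/2-\kappa/16$.

Let $\mathcal N(\theta)=\{a:z([n])\ge3n/4\}$. By Hoeffding's inequality, a uniform key puts any fixed $a$ in this set with probability at most $e^{-n/8}\le e^{-H/16}$. Lemma 1 gives the lower bound.

The bound on $S$ follows from $m=O(\log^2H\,\log(H/\kappa))$. The reference model is the promised simulator. No clipping ever occurs in (2), so
$$\log w_\theta(\xi)=\sum_{h=1}^H\Big(\log\frac{T_{0,h}(o_h,s_{h+1}\mid s_h,a_h)}{T_{\theta,h}(o_h,s_{h+1}\mid s_h,a_h)}-\frac{\kappa}{2H}\Big).$$
This is linear in the transition indicators.

For coverage, observe that actions affect the reference process only by being copied into the state. Each transition $e$ specifies at most $m$ actions. Hence $P_0(e\mid a)\le2^mP_0^{\rm unif}(e)$ for every $a$. In model $\theta$, the optimal policy uses $e$ with probability at most $e^{\kappa/2}2^mP_0^{\rm unif}(e)$. The uniform policy uses and reveals it with probability $e^{-\kappa/2}P_0^{\rm unif}(e)$. Therefore $C\le e^\kappa2^m$. ∎

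### E.3 Proof of Theorem 3(b)

Let $B$ be the largest odd integer at most $H/n$, so that $B\ge H/(3n)$. Run $B$ consecutive independent copies of Lemma 2 with $A=H^2$ and $\lambda=\kappa/n$, each using its own part of the key. Store the running sum of their outputs. The loss is one exactly when the final sum is negative. Then
$$S\le(2H+1)(nA+1)^{m+3}\le H^{O(\log^2n\,\log(n/\kappa))}.$$

Let $\mathcal N(\theta)$ consist of the sequences with at least $n/2$ right actions in total. Since $\binom H{n/2}A^{-n/2}\le H^{-n/2}$, we may take $\rho=H^{-n/2}$.

Outside $\mathcal N(\theta)$, fewer than $n/2$ copies contain a right action. The log-likelihood ratio is therefore at most $n\lambda/2=\kappa/2$ in absolute value. Every copy also outputs a fair sign, so the loss is fair.

When the key is played, the outputs are independent with mean $\alpha=\kappa/(4n)$. Let $Q(x)$ be the probability that $B$ independent signs of mean $x$ have a positive sum. Then $Q(0)=1/2$ and
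$$Q'(x)=\frac B2\binom{B-1}{(B-1)/2}2^{-(B-1)}(1-x^2)^{(B-1)/2}\ge0 .$$
The central binomial probability is at least $1/\sqrt{2B}$. For $0\le x<B^{-1/2}$, the last factor is at least $1/2$, so $Q'(x)\ge\sqrt B/6$. Hence
$$\Delta=Q(\alpha)-\frac12\ge\frac16\min\{1,\alpha\sqrt B\}\ge\frac1{42}\min\Big\{1,\frac{\kappa\sqrt H}{n^{3/2}}\Big\}.$$
Lemma 1 completes the proof. ∎
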